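# The price of ignoring the outcome and the error covariance in model-based dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies prediction when an outcome and a large number of predictors depend linearly on at most $m$ latent variables, all distributions being normal. Goeman and Van Houwelingen showed that, if the latent variables are pervasive, the dimension reduction step needs neither the outcome nor the error covariance $\Psi$ of the predictors. We find the cost of these two omissions when nothing is assumed about the loadings.

Take any prediction rule based on $n\ge Cm$ observations. We construct a rule based on $(2+\eta)n$ observations that extracts $m$ components without seeing the outcome and then applies least squares. For every loading matrix, every number of predictors and every unknown $\Psi\preceq I$, its risk exceeds that of least squares on the true latent variables by at most $Cm^2$ times the risk of the given rule at $\Psi=I$, plus an exponentially small term. Here $C$ depends only on $\eta>0$, and the signal and noise scales of the outcome lie between $e^{-n}$ and $e^n$. The factor two in sample size is best possible. It becomes one if $\Psi=I$ is known.

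For fixed $n\ge 4m-1$ and a growing number of predictors, we also give a necessary and sufficient condition for reproducing the prediction of an oracle that observes the latent variables. The constructions are not computationally efficient.

## 1 Introduction

A regression with very many predictors is often handled by reducing the predictors to a few components. A long-standing question is whether the outcome should take part in this reduction (Cook, 2007). Principal components regression leaves it out. Partial least squares (Wold et al., 1984) and supervised principal components (Bair et al., 2006) bring it in.

Goeman and Van Houwelingen (2006), henceforth GH, approached the question through a latent variable model with an almost unrestricted error covariance $\Psi$. They let the number of predictors $p$ grow at fixed sample size $n$, so that $\Psi$ cannot be estimated. They showed that a fixed surrogate for $\Psi^{-1}$, with no use of the outcome in the reduction, still reproduces least squares on the true latent variables. Their argument requires each latent variable to explain a total variance of order $p$.

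For weaker latent variables, success depends on exploiting structure in the loadings, such as sparsity. This is where supervised methods are recommended. It is also where an unknown $\Psi$ might plausibly hide the signal.

In this paper we bound what the outcome and knowledge of white noise can contribute, for every structure and every method at once. The main result is Theorem 4. Up to the constants in its risk bound, leaving out the outcome costs an arbitrarily small fraction of the sample. Replacing white noise by an unknown $\Psi\preceq I$ costs a factor two, and Theorem 6 shows that this factor cannot be lowered. Theorem 5 returns to fixed $n$ and replaces the pervasiveness assumption by a necessary and sufficient condition.

We first review what is known and then solve the problem in stages. The proofs are collected in Section 11.

## 2 Supervision and weak latent variables

Existing guarantees mostly concern one method under one condition on the loadings. Bing et al. (2021) bound the finite-sample risk of principal components regression and related projection methods. Bai and Ng (2023) and Fan et al. (2024) extend the theory of principal components to weak factors.

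Where principal components fail, Giglio et al. (2023) and Hounyo and Li (2026) obtain consistency by supervised selection. They assume that the factors are pervasive on some subset of the predictors and that $\log p=o(n)$. Such results show that a supervised method can beat principal components. They leave open whether it can beat every unsupervised reduction.

Comparisons at each parameter value are available within restricted families of methods, for instance the spectral estimators of Dang et al. (2026). The effect of an unknown covariance has been quantified for particular tasks, such as testing a mean in Euclidean norm (Blanchard and Fermanian, 2021). We know of no earlier comparison that covers arbitrary rules, arbitrary loadings and unknown $\Psi$.

Several of our tools have a history. Cancelling normal error with imaginary noise is a device from the measurement error literature (Stefanski, 1989; Stefanski et al., 2005), and the isometry behind it is due to Bargmann (1961). Lemma 1 extends an argument of Schechtman (2006) from vectors to frames. Running a supervised learner on all possible labels is a known idea in learning theory (Hopkins et al., 2022). Here the labels are continuous and the learner may be arbitrarily sensitive to them, so we use a symmetry argument in place of enumeration.

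## 3 The joint model

We use the model of GH with normal latent variables:

$$y=\beta'f+\varepsilon,\qquad x=A'f+e .$$

Here $f\sim N(0,I_m)$, $\varepsilon\sim N(0,\sigma^2)$ and $e\sim N(0,\Psi)$ are independent. The $m\times p$ matrix $A$ is arbitrary. It may have rows equal to zero, so $m$ is only an upper bound on the number of latent variables. We assume that an upper bound on the eigenvalues of $\Psi$ is known, and scale $x$ so that $\Psi\preceq I$.

The training sample consists of $X=FA+E$ and the outcome vector $y$. A *rule* is a measurable, possibly randomized, function $g(X,y,x_{\rm new})$. Its risk is

$$\mathcal R(g;A,\beta,\sigma,\Psi)=\mathbb E(g-\beta'f_{\rm new})^2 .$$

Let $\mathbf X$ and $\mathbf F$ be $X$ and $F$ with the new observation added as a last row, and let $N$ be their number of rows. An *unsupervised rule* computes an $m$-dimensional subspace $\hat V\subset\mathbb R^N$ from $\mathbf X$ alone, possibly with randomization. It takes a basis of $\hat V$ as design matrix, fits $y$ by least squares on the training rows, and predicts from the last row.

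Using the column space of $\mathbf F$ in place of $\hat V$ gives the oracle prediction

$$\tilde y=f_{\rm new}'(F'F)^{-1}F'y .$$

With $n>m+1$ training observations its risk is $\sigma^2m/(n-m-1)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\sigma_{\min}$ for the smallest singular value. The set $\mathbb B$ is the operator norm unit ball of $m\times m$ matrices, and $\iota$ is the first standard basis vector of $\mathbb R^m$. The symbols $G$ and $\tilde G$ denote independent standard normal arrays. Constants $C$ may change from line to line.

## 4 Regression

We first reduce an arbitrary rule to a choice of regression coefficients in a normal means problem. Suppose that we observe the loadings with precision $s$, that is, $Z=A+s^{-1/2}G$. A *weight rule* chooses a vector $w(Z)\in\mathbb R^p$. When $\Psi=I$, the mean squared error of $w(Z)'x$ as a prediction of the first latent variable is

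$$\mathcal L_s(w,A)=\mathbb E\{|Aw(Z)-\iota|^2+|w(Z)|^2\}.$$

**Theorem 1.** *Let $g(X,F,x_{\rm new})$ be any possibly randomized prediction of $\iota'f_{\rm new}$, and let $\rho(A)$ be its mean squared error when $\Psi=I$. Suppose that $P(\|F\|^2\le s_1)\ge1/2$ and $s\ge s_1+64m$. There is a weight rule $w$ such that $\mathcal L_s(w,A)\le60\rho(A)$ for all $A$.*

The function $g$ may be nonlinear in $x_{\rm new}$, and it may use the latent variables of the training sample.

## 5 Easy prediction

Next suppose that $F$ is observed but $\Psi$ is unknown. For a function $T$ on $\mathbb R^d$, let $h$ be the entire extension of $\mu\mapsto\mathbb ET(\mu+G)$:

$$h(\zeta)=(2\pi)^{-d/2}\int T(x)\exp\Big\{-\tfrac12\sum_j(x_j-\zeta_j)^2\Big\}dx,\qquad \zeta\in\mathbb C^d. \tag{1}$$

**Theorem 2.** *Let $\mu\in\mathbb R^d$ and $\mathbb ET(\mu+G)^2<\infty$. Let $\xi=\xi_1+i\xi_2$, where $\xi_1,\xi_2$ are independent $N(0,\Gamma/2)$ and $\Gamma\preceq I$. For every real $a$,*

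$$\mathbb Eh(\mu+\xi)=\mathbb ET(\mu+G),\qquad \mathbb E|h(\mu+\xi)-a|^2\le\mathbb E\{T(\mu+G)-a\}^2 .$$

*If $\Gamma\preceq(1-\delta)I$ with $\delta>0$, then for every $\varrho\ge0$,*

$$\mathbb E\sup_{v\in\mathbb C^d,\ |v|\le\varrho}|h(\mu+\xi+v)|^2\le e^{\varrho^2/\delta}\,\mathbb ET(\mu+G)^2. \tag{2}$$

One replicate of the noise therefore substitutes for knowledge of its covariance.

For prediction, let $n\ge2m$ and $\sigma_{\min}(F)^2\ge2s$. Let $Q_0$ have $m$ orthonormal columns orthogonal to those of $F$. The estimate $(F'F)^{-1}F'X$ of $A$ has an error of which $(F'F)^{-1/2}Q_0'X$ is an independent copy. Apply Theorem 2 to each coordinate of a weight rule $w$ and take real parts. The resulting coefficients have mean squared prediction error at most $\mathcal L_s(w,A)$ for every $\Psi\preceq I$.

## 6 Estimation

When $F$ is not observed, we do not know which combinations of the rows are pure noise. We locate them by symmetry. Given $\mathbf F$, the distribution of $\mathbf X$ is unchanged by every rotation of $\mathbb R^N$ that fixes the columns of $\mathbf F$, whatever $\Psi$ is.

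A *probe* is a 1-Lipschitz function $\Phi$ of two $m\times p$ matrices. Put

$$\bar\Phi(B)=\mathbb E\Phi(B+E_1,E_2),$$

where $E_1,E_2$ are independent and have independent $N(0,\Psi)$ rows. The probe *recognizes* $B$ if $\bar\Phi(B)\le1$. It has *strength* $\Delta$ in the unit direction $\beta$ if

$$\bar\Phi(B)\ge\Delta|c'\beta|-3\sqrt N\quad\text{whenever } |c|=1 \text{ and } c'B=0. \tag{3}$$

In Section 11 we use Theorems 1 and 2 to turn a rule with error $r$ into a probe with strength of order $\sqrt{n/r}$.

Let $N\ge4m$ and $0<\delta\le1/8$. Fix probes $\Phi_1,\dots,\Phi_J$, numbers $\Delta_j>0$ and unit vectors $\beta_j$. Choose $L$ so that $N$, $J$, $1/\delta$ and all $\Delta_j$ are at most $e^L$. With a sufficiently large absolute constant $C_0$, put

$$\Lambda=C_0\sqrt{Nm+m^2L},\qquad\epsilon_0=e^{-20m^2L}.$$

A *frame* is a matrix with orthonormal columns. For an $N\times2m$ frame $U=(U_1,U_2)$, write $\Phi[U]=\Phi(U_1'\mathbf X,U_2'\mathbf X)$. For an $m$-dimensional subspace $V$ with orthonormal basis $Q$, let

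$$\mathcal U(V,M)=\{U:\ U_1'Q=M,\ U_2'Q=0\}.$$

If $V$ is the true latent space, all frames in this set give $\Phi[U]$ the same distribution.

We use two distributions for $M$. The first, $\nu_1$, is uniform on $\mathbb B$. The second, $\nu_0$, is the law of $R_0'M_1$. Here $R_0$ is uniform on $2\mathbb B$, the first row of $M_1$ is zero, and its other rows are uniform on the unit ball, all independently. Under $\nu_0$ there is almost surely a unit vector $c(M)$, unique up to sign, with $c(M)'M=0$.

Call $V$ *accepted* if, for every $j$,

1. the matrices $M$ for which $\Phi_j[U]$ varies by more than $2\Lambda$ over $\mathcal U(V,M)$ have $\nu_1$-measure at most $\epsilon_0$;
2. the matrices $M$ for which $\Phi_j[U]<\Delta_j|c(M)'\beta_j|-3\sqrt N-\Lambda$ for some $U\in\mathcal U(V,M)$ have $\nu_0$-measure at most $\epsilon_0$.

The definition does not depend on the basis $Q$. By Fatou's lemma the accepted pairs $(\mathbf X,V)$ form a closed set, so an accepted subspace can be selected measurably. If there is none, select any subspace.

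To define $\hat V$, rotate the rows of $\mathbf X$ by a uniformly random orthogonal matrix, make this selection, and rotate back. This makes $\hat V$ rotation equivariant in distribution.

**Theorem 3.** *Fix $A$, $t>0$ and a matrix $\mathbf F$ with $\sigma_{\min}(\mathbf F)\ge t/(1-4\delta)$ and $\|\mathbf F\|\le te^L$. Suppose that, at the true $\Psi\preceq I$, each $\Phi_j$ has strength $\Delta_j$ in direction $\beta_j$. With probability at least $1-e^{-L}$,*

$$\operatorname{dist}(\mathbf F\beta_j,\hat V)\le\frac{C\|\mathbf F\|\Lambda}{\delta\Delta_j}$$

*for every $j$ such that $\Phi_j$ recognizes $tMA$ for at least three quarters, by volume, of the matrices $M\in I+e^{-L}\mathbb B$. The constant $C$ is absolute.*

Neither $p$ nor the size of $A$ enters the bound. The theorem also does not require the latent variables other than $\beta_j'f$ to be recoverable.

## 7 Prediction

Combining the three stages gives the main result.

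**Theorem 4.** *For every $0<\eta\le1$ there is a constant $C$, depending only on $\eta$, with the following property. Let $n\ge Cm$, let $p$ be arbitrary, and let $\mathcal G$ be a nonempty collection of at most $e^n$ rules based on $n$ observations. There is an unsupervised rule $\hat g$ based on $\tilde n=\lceil(2+\eta)n\rceil$ observations such that*

$$\mathcal R(\hat g;A,\beta,\sigma,\Psi)\le\frac{\sigma^2m}{\tilde n-m-1}+Cm^2\min_{g\in\mathcal G}\mathcal R(g;A,\beta,\sigma,I)+Ce^{-n/C}|\beta|^2 \tag{4}$$

*simultaneously for all $A$, all $\Psi\preceq I$ and all $|\beta|,\sigma\in[e^{-n},e^n]$. If (4) is required only for $\Psi=I$, one may take $\tilde n=\lceil(1+\eta)n\rceil$.*

Because (4) holds at each parameter value, it gives a minimax comparison over every class of loadings. Suppose that $m$, $|\beta|$ and $\sigma$ are fixed and positive. Any rate not faster than $1/n$ that some method attains over a class in white noise is then attained by an unsupervised rule, uniformly in $\Psi\preceq I$, with $2+\eta$ times as many observations.

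For fixed $n$ the natural goal is that of GH: to reproduce the oracle prediction $\tilde y$ as $p\to\infty$.

**Theorem 5.** *Fix $m$ and $n\ge4m-1$, and let $\mathcal A_p$ be arbitrary nonempty sets of $m\times p$ matrices. As $p\to\infty$, the following are equivalent.*

*(a) For some fixed $\beta$ and $\sigma>0$, there are rules $g_p$ with $g_p-\tilde y\to0$ in probability, uniformly over $A\in\mathcal A_p$, when $\Psi=I$.*

*(b) There are tests $T_p:\mathbb R^{m\times p}\to[0,1]$ such that, with $M$ an independent standard normal $m\times m$ matrix,*

$$\sup_{\operatorname{rank}B<m}\mathbb ET_p(B+G)\to0,\qquad\inf_{A\in\mathcal A_p}\mathbb ET_p(MA+G)\to1 .$$

*(c) There are unsupervised rules $\hat g_p$ with $\hat g_p-\tilde y\to0$ in probability, uniformly over $A\in\mathcal A_p$ and $\Psi\preceq I$, for every fixed $\beta$ and $\sigma$.*

So the oracle can be reproduced exactly when full rank of the loadings can be detected in white noise. For $m=1$, condition (b) is the classical problem of detecting a nonzero normal mean (Ingster and Suslina, 2003), with a random amplitude. It holds, for example, if $|A|^2/\sqrt p\to\infty$ uniformly, by the chi-square test. It also holds if $\max_iA_i^2/\log p\to\infty$ uniformly, by the maximum test.

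## 8 Supervised principal components

The collection $\mathcal G$ may contain supervised principal components with every number of selected predictors and every number of components, provided $np\le e^n$. One unsupervised rule then satisfies (4) with the best tuning for each parameter value. The same applies to partial least squares, the lasso or iterated screening, over any finite grid of at most $e^n$ tunings.

This agrees with the simulations of GH, in which selection on the outcome improves on ordinary principal components. Our reduction differs from principal components, because it inherits the structural assumptions of the rules in $\mathcal G$. The theorem says that those assumptions can be exploited without the outcome.

Two roles remain for the outcome. It can reduce the variance term in (4) by identifying fewer than $m$ relevant components, as GH argue. It can also make a good reduction much easier to compute.

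## 9 Application

A sparse example shows that the factor two is real. Let $m=1$, $\beta=1$ and $\sigma=1/n$, and fix $k,\eta\in(0,1)$. Let $\mathcal A$ consist of the row vectors with $q=\lfloor p^{2/5}\rfloor$ entries equal to $\mu>0$ and all others zero, where

$$\mu^2=\frac{(1+\eta/4)\log p}{5n}.$$

**Theorem 6.** *Let first $p\to\infty$ and then $n\to\infty$.*

*(a) At $\Psi=I$, a screening rule based on $n$ observations has risk tending to zero, uniformly over $\mathcal A$.*

*(b) With $\lfloor(2-k-\eta)n\rfloor$ observations, the minimax risk over $A\in\mathcal A$ and diagonal $\Psi$ with $kI\preceq\Psi\preceq I$ has lower limit at least one. This is the risk of always predicting zero.*

Since $k$ and $\eta$ may be arbitrarily small, Theorem 4 is false with any factor below two, even if $\hat g$ may use the outcome.

The unfavourable covariance gives the informative predictors *less* noise than the others, so that fewer of them reach the tail where screening finds them. The same constant $2-k$ appears in the heteroscedastic detection boundary of Cai et al. (2011), on which the example is modelled.

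## 10 Discussion

GH found that pervasive latent variables make both the outcome and the error covariance dispensable in the reduction step. We have shown that, in the normal model, this survives the removal of all assumptions on the loadings. The price is a factor two in sample size and a factor of order $m^2$ in the risk.

The results have limits. The rule $\hat g$ searches over subspaces, uses $x_{\rm new}$ in the reduction, and depends on the rules it competes with. Normality of the errors is used essentially. The benchmark in (4) is the risk at $\Psi=I$, so we do not match gains that a competitor makes from a particularly favourable $\Psi$.

We do not claim that the factor $m^2$ is optimal. If a lower eigenvalue bound $k$ is known, our results place the optimal sample size factor between $2-k$ and $2$, and its exact value remains open.

## 11 Proofs of the theorems

We use Gaussian concentration, Dudley's entropy bound and the standard singular value bounds for normal matrices without further comment (see Vershynin, 2018).

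We also use the following splitting. If $Y=B+G$ and $0<\delta<1$, then

$$Y_1=\sqrt{1-\delta}\,Y+\sqrt\delta\,\tilde G,\qquad Y_2=\sqrt\delta\,Y-\sqrt{1-\delta}\,\tilde G \tag{5}$$

are independent. They have standard normal errors and means $\sqrt{1-\delta}\,B$ and $\sqrt\delta\,B$.

Finally, let $T(\mu+G)=\sum_\alpha c_\alpha H_\alpha(G)$ be a square integrable Hermite expansion, normalized by $\mathbb EH_\alpha^2=\alpha!$. The generating function of the Hermite polynomials gives

$$h(\mu+\zeta)=\sum_\alpha c_\alpha\zeta^\alpha. \tag{6}$$

If $\xi$ is as in Theorem 2 with $\Gamma=\operatorname{diag}(\gamma_j)$, the monomials $\xi^\alpha$ are orthogonal and $\mathbb E|\xi^\alpha|^2=\alpha!\,\gamma^\alpha$.

### Theorem 1

The loss is convex, so it suffices to construct a randomized complex weight vector. We can then take its real part and average out the randomization.

Split $Z$ into independent observations $Z_1,Z_2$ of $A$, with precisions $s_1$ and $t^2=s-s_1\ge64m$. Draw $F$ conditionally on $\|F\|^2\le s_1$ and put

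$$X=FZ_1+(I-FF'/s_1)^{1/2}\tilde G .$$

Given $F$, this has the model distribution. Condition on $X$, $F$ and the randomization of $g$, and regard $g$ as a function of $x_{\rm new}$. Put

$$r(f)=\mathbb E\{g(A'f+G)-\iota'f\}^2,\qquad \bar r=\int r\phi,$$

where $\phi$ is the standard normal density. The expectation of $\bar r$ is at most $2\rho(A)$. It therefore suffices to find weights with conditional loss at most $30\bar r$.

Let $h$ be the transform (1) of $g$. It exists when $\bar r<\infty$; set $h=0$ if it does not exist. Let

$$\varrho=t/\sqrt8,\qquad\chi(f)=\min\{1,(2-2|f|/\varrho)_+\},\qquad\omega=\phi\chi\Big/\int\phi\chi .$$

Since $\varrho/2\ge\sqrt{2m}$, we have $\int\phi\chi\ge1/2$ and $|\nabla\chi|\le2^{-1/2}$. Hence $\omega\le2\phi$, and $\int(c'\nabla\omega)^2/\phi\le12$ for unit vectors $c$.

Add independent imaginary noise to $Z_2$ to obtain $A+\Xi/t$, where the real and imaginary parts of $\Xi$ are independent standard normal. Put $\xi_f=\Xi'f/t$ and

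$$w=\int\omega(f)\,\nabla h(A'f+\xi_f)\,df .$$

With $D(f)=h(A'f+\xi_f)-\iota'f$, integration by parts gives

$$Aw-\iota=-\int D\,\nabla\omega\,df-\frac1t\int\omega\,\Xi\nabla h(A'f+\xi_f)\,df. \tag{7}$$

On the support of $\omega$, the noise $\xi_f$ has $\Gamma=\gamma I$ with $\gamma=2|f|^2/t^2\le1/4$. Write $r(f)=\sum_ld_l$, where $d_l$ is the contribution of Hermite degree $l$. By (6),

$$\mathbb E|D|^2=\sum_l\gamma^ld_l,\qquad\mathbb E|\nabla h|^2=\sum_ll\gamma^{l-1}d_l,\qquad\gamma^{-1}\mathbb E|\xi_f'\nabla h|^2=\sum_ll^2\gamma^{l-1}d_l .$$

Each of these is at most $r(f)$.

Decompose $\Xi$ into its row along $f$, which is $t\xi_f'/|f|$, and $m-1$ rows independent of $\xi_f$. This gives $\mathbb E|\Xi\nabla h|^2\le2m\,r(f)$. The Cauchy–Schwarz and Jensen inequalities applied to (7) now yield

$$\mathbb E|Aw-\iota|^2\le2(12+4m/t^2)\bar r,\qquad\mathbb E|w|^2\le2\bar r .$$

The sum is at most $30\bar r$. □

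### Theorem 2

Choose coordinates in which $\Gamma$ is diagonal. By (6), $\mathbb Eh(\mu+\xi)=c_0$ and

$$\mathbb E|h(\mu+\xi)-a|^2=(c_0-a)^2+\sum_{\alpha\ne0}\alpha!\,\gamma^\alpha c_\alpha^2 .$$

As all $\gamma_j\le1$, the first two statements follow.

Let $\zeta$ be independent noise of the same form with $\Gamma=\delta I$. For an entire function $K(v)=\sum a_\alpha v^\alpha$, Cauchy–Schwarz gives

$$|K(v)|^2\le e^{|v|^2/\delta}\sum_\alpha\alpha!\,\delta^{|\alpha|}|a_\alpha|^2=e^{|v|^2/\delta}\,\mathbb E|K(\zeta)|^2 .$$

Apply this to $K=h(\mu+\xi+\cdot)$. Then apply the first part to $\xi+\zeta$. This proves (2). □

### Theorem 3

GH showed that the errors become spherical in the weighted Gram matrix of the observations. The next lemma is a counterpart for arbitrary Lipschitz functions.

**Lemma 1.** *Let $\Phi$ be 1-Lipschitz on $\mathbb R^{l\times p}$ and let $G$ be $N\times p$. With the supremum over all $N\times l$ frames,*

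$$\mathbb E\sup_U|\Phi(U'G)-\mathbb E\Phi(U'G)|\le C\sqrt{Nl}.$$

*Proof.* Let $U,\tilde U$ be frames with $\tau=\|U-\tilde U\|>0$. Suppose first that $U'\tilde U$ is symmetric. Then $S=(U+\tilde U)/2$ and $D=(U-\tilde U)/2$ satisfy $S'D=0$, so $S'G$ and $D'G$ are independent. Given $S'G$, the increment

$$\Phi(S'G+D'G)-\Phi(S'G-D'G)$$

is an odd, $\tau$-Lipschitz function of a standard normal array. It is therefore sub-Gaussian with parameter $\tau$.

In general, let $K$ be the antisymmetric part of $U'\tilde U$, so that $\|K\|\le\tau$. Add $2l$ independent rows to $G$. Since $-K/\tau$ is a contraction, there are frames $Z,\tilde Z$ supported on the new rows with $Z'\tilde Z=-K/\tau$. Consider the frames

$$U,\qquad\frac{U+\sqrt\tau Z}{\sqrt{1+\tau}},\qquad\frac{\tilde U+\sqrt\tau\tilde Z}{\sqrt{1+\tau}},\qquad\tilde U .$$

Consecutive frames have a symmetric cross product and are at distance at most $C\sqrt\tau$. The increment from $U$ to $\tilde U$ is therefore sub-Gaussian with parameter $C\sqrt\tau$.

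The frames can be covered by $(C/u^2)^{Nl}$ balls of radius $u$ in the metric $\|U-\tilde U\|^{1/2}$. Dudley's bound, together with concentration at one frame, finishes the proof. □

*Proof of Theorem 3.* The preliminary rotation preserves the hypotheses, so we ignore it. Let $V$ be the column space of $\mathbf F$, with orthonormal basis $Q$.

**Step 1: $V$ is accepted.** Put

$$D_j(M)=\sup_{U\in\mathcal U(V,M)}|\Phi_j[U]-\bar\Phi_j(MQ'\mathbf FA)| .$$

For fixed $M$, all these frames give $U'\mathbf X$ the same mean. Absorb that mean and $\Psi^{1/2}$ into the Lipschitz function. Lemma 1 and concentration then give $P\{D_j(M)>\Lambda\}\le e^{-\Lambda^2/8}$.

By Fubini's theorem and Markov's inequality, outside an event of probability $2Je^{-\Lambda^2/8}/\epsilon_0\le e^{-L}$,

$$\nu_0\{D_j>\Lambda\}\le\epsilon_0\quad\text{and}\quad\nu_1\{D_j>\Lambda\}\le\epsilon_0\quad\text{for all }j. \tag{8}$$

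By (3) and (8), $V$ is accepted. Hence $\hat V$ is accepted too.

Fix such data and an index $j$ as in the theorem, and drop the index. Let $\hat Q$ be an orthonormal basis of $\hat V$, and let $P,\hat P$ be the two projections. We shall join a frame where $\Phi$ is small to one where it is large. The moves alternately preserve the projection on $\hat V$ and the projection on $V$, so that each changes $\Phi$ only a little.

**Step 2: a chain of vectors.** Let $d=\operatorname{dist}(\mathbf F\beta,\hat V)$. We may assume $d\ge\|\mathbf F\|/\Delta$, since otherwise the bound holds. Put $z=(I-\hat P)\mathbf F\beta/d$ and write $Pz=\theta v$, with $|v|=1$ and $0<\theta\le1$. Define

$$c=\mathbf F'v/|\mathbf F'v|,\qquad\ell=t/|\mathbf F'v|,\qquad W_0=t\mathbf F(\mathbf F'\mathbf F)^{-1}.$$

Then $W_0c=\ell v$, $\|W_0\|\le1-4\delta$ and $e^{-L}\le\ell\le1$. Moreover,

$$d=z'\mathbf F\beta=\theta\,|\mathbf F'v|\,c'\beta, \tag{9}$$

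so $\theta\ge e^{-L}$.

The two subspaces have equal dimension, so $\|(I-P)\hat P\|=\|(I-\hat P)P\|\ge\theta$. There is therefore a unit vector $z_*\in V+\hat V$, orthogonal to $V$, with $|\hat Pz_*|\ge\theta$.

Let $k=\lceil1/(\delta\theta)\rceil\le2e^{2L}$ and $a_*=\ell z/(k\theta)$, so that $|a_*|\le\delta$. For $0\le i<k$ put

$$a_i=\ell(1-i/k)v+\delta_iz_*,$$

where $\delta_i\in\{0,\delta\}$ is chosen so that $|\hat Pa_i|\ge\delta\theta/2$. Both $|Pa_i|$ and $|\hat Pa_i|$ are then at least $e^{-4L}$. Consider the chain

$$a_0,\ \ a_0-a_*,\ \ a_1,\ \ a_1-a_*,\ \ \dots,\ \ a_{k-1},\ \ a_* . \tag{10}$$

Each step from $a_i$ to $a_i-a_*$ preserves the projection on $\hat V$. All other steps preserve the projection on $V$. The last vector is orthogonal to $\hat V$.

**Step 3: a random chain of frames.** Extend $c$ to an orthogonal matrix $O=(c,c_2,\dots,c_m)$. Let $R$ be uniform on $I+e^{-L}\mathbb B$. For $2\le l\le m$ let $h_l=e^{-8L}(Qu_l+\hat Q\hat u_l)$, with $u_l,\hat u_l$ uniform on the unit ball. All these choices are independent. Put $H=\sum_lh_lc_l'$, so that $\|H\|\le e^{-7L}\le\delta$, and define

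$$W(a)=\{W_0(I-cc')+H+ac'\}R .$$

Every $a$ in (10) is within $2\delta$ of the segment from $0$ to $\ell v$. Hence $\|W(a)\|\le(1-\delta)(1+\delta)\le1$.

As $N\ge4m$, there is an $N\times2m$ frame $(Z_1,Z_2)$ orthogonal to $V+\hat V$. Writing $W=W(a)$, the frame

$$U(a)=\big(W+Z_1(I-W'W)^{1/2},\ Z_2\big)$$

belongs to both $\mathcal U(V,W'Q)$ and $\mathcal U(\hat V,W'\hat Q)$.

**Step 4: the exceptional sets can be avoided.** We have $W(a)'Q=R'OM_0$, where $M_0$ has first row $a'Q$ and remaining rows $(W_0c_l+h_l)'Q$. The same holds with $\hat Q$ in place of $Q$. The remaining rows are independent and lie in the unit ball. Each is a mixture of uniform distributions on balls of radius $e^{-8L}$.

A coordinate of a uniform point in the unit ball has density at most $m/2$. Each remaining row is therefore within $e^{-14L}$ of the span of the preceding rows with probability at most $me^{-6L}$. So, except with probability $2km^2e^{-6L}\le1/64$, we have $|\det M_0|\ge e^{-14mL}$ for all $a_i$ and both bases.

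Given such an $M_0$, the law of $R'OM_0$ has density at most

$$e^{m^2L}|\det M_0|^{-m}\le e^{15m^2L}$$

with respect to $\nu_1$. For $a_*$ and $\hat Q$ the first row of $M_0$ is zero. Comparing the laws of $O'R$ and $M_0$ with those of $R_0$ and $M_1$ shows that $W(a_*)'\hat Q$ has density at most

$$(2e^L)^{m^2}e^{8m^2L}\le e^{10m^2L}$$

with respect to $\nu_0$.

Thus, except with probability $1/64+(2k+1)e^{15m^2L}\epsilon_0<1/8$, the following three statements hold:

- $D\{W(a_i)'Q\}\le\Lambda$ for all $i$;
- no $W(a_i)'\hat Q$ is in the exceptional set of condition 1 for $\hat V$;
- $W(a_*)'\hat Q$ is not in the exceptional set of condition 2 for $\hat V$.

At the start of the chain, $W(a_0)'\mathbf F=tR'(I+K)$, where $K=H'\mathbf F/t$ and $\|K\|\le e^{-6L}$. Right multiplication by $(I+K)^{-1}$ maps $I+(e^{-L}-4e^{-6L})\mathbb B$ into $I+e^{-L}\mathbb B$. The probability that $\Phi$ recognizes $W(a_0)'\mathbf FA$ is therefore at least

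$$(3/4-4m^2e^{-5L})(1+e^{-6L})^{-m^2}>1/2 .$$

We can consequently fix $R$ and $H$ for which this and the three statements all hold.

**Step 5: comparing the ends.** At the start, $\Phi[U(a_0)]\le1+\Lambda$. Each of the $2k-1$ steps changes $\Phi$ by at most $2\Lambda$.

The left null vector of $W(a_*)'\hat Q$ is proportional to $R^{-1}c$. After normalization it is within $4e^{-L}$ of $c$. Condition 2 and $\Delta\le e^L$ give

$$\Phi[U(a_*)]\ge\Delta c'\beta-4-3\sqrt N-\Lambda .$$

It follows that $\Delta c'\beta\le Ck\Lambda\le2C\Lambda/(\delta\theta)$. Substitution in (9) proves the theorem. □

### Theorem 4

We need two more lemmas. The first turns tests into probes.

**Lemma 2.** *Let $T:\mathbb R^{m\times p}\to[0,1]$ have power function $\alpha(B)=\mathbb ET(B+G)$, and suppose that $\alpha\ge31/32$ somewhere. Let $0<\delta<1$ and $\kappa^2=(1-\delta)/2$. There is a probe such that, for all $\Psi\preceq I$, all $B$ and all $u\ge0$,*

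$$\alpha(\kappa B)\ge\tfrac{31}{32}\ \Rightarrow\ \bar\Phi(B)\le1,\qquad\alpha(\kappa B)\le e^{-u^2/2}\ \Rightarrow\ \bar\Phi(B)\ge\tfrac12\sqrt\delta\,u-3 .$$

*If only $\Psi=I$ is considered, one may take $\kappa^2=1-\delta$.*

*Proof.* Let $h$ be the transform (1) of $T$. Let $\Phi(Y_1,Y_2)$ be the distance from $\kappa(Y_1+iY_2)$ to the nonempty closed set $\{|h|\ge1/2\}$. The noise $\kappa(E_1+iE_2)$ satisfies Theorem 2 with $\Gamma\preceq(1-\delta)I$. By the Gaussian Poincaré inequality, $\Phi(B+E_1,E_2)$ has variance at most one, so its mean is within one of any median.

In the first case, $P(\Phi>0)\le4\mathbb E|h-1|^2\le1/8$, so the median is zero.

In the second case, take $\varrho=\sqrt\delta u/2$ in (2). Then $P(\Phi\le\varrho)\le4e^{-u^2/4}\le1/8$ for $u\ge4$, so the median is at least $\varrho$. For $u<4$ the claim follows from $\Phi\ge0$.

For $\Psi=I$, put $h_\delta(Y)=\mathbb ET(Y+\sqrt\delta G)$ and use the distance from $\kappa Y_1$ to $\{h_\delta\ge1/2\}$. Jensen's inequality replaces the first part of Theorem 2. The bound

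$$h_\delta(Y+v)^2\le e^{|v|^2/\delta}\,\mathbb ET(Y+\sqrt\delta G)^2,$$

which is Cauchy–Schwarz for a normal likelihood ratio, replaces (2). □

**Lemma 3.** *If $\hat V$ is rotation equivariant in distribution and $N>m+2$, the corresponding unsupervised rule has risk*

$$\frac{\sigma^2m}{N-m-2}+\frac{N-2}{(N-m)(N-m-2)}\,\mathbb E\operatorname{dist}(\mathbf F\beta,\hat V)^2 .$$

*Proof.* Let $a$ be $y$ with $\beta'f_{\rm new}$ appended, and let $\hat P$ be the projection on $\hat V$. By the leave-one-out formula, the prediction error is $\{(I-\hat P)a\}_N/(1-\hat P_{NN})$.

The outcome errors are independent of $(\hat V,\mathbf F)$ and contribute $\sigma^2\mathbb E\{\hat P_{NN}/(1-\hat P_{NN})\}$. The pair $(\hat V,\mathbf F\beta)$ has a rotation invariant law. Hence $\hat P_{NN}$ has a beta distribution with parameters $m/2$ and $(N-m)/2$, which gives the first term.

For the second term, invariance lets us replace the last coordinate direction by an independent uniform unit vector $u$. The contribution is then

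$$\mathbb E\frac{\{u'(I-\hat P)\mathbf F\beta\}^2}{|(I-\hat P)u|^4}=\frac{\mathbb E|(I-\hat P)\mathbf F\beta|^2}{N-m}\cdot\frac{N-2}{N-m-2}.\qquad\square$$

*Proof of Theorem 4.* Put $\delta=\eta/100$, $s=(1+2\delta)n$, $N=\tilde n+1$ and $L=12n$. Constants may depend on $\eta$. Rotating the latent variables changes neither the data nor the target, so in the analysis we may take $\beta=b\iota$ with $b=|\beta|$.

**Step 1: from rules to weights.** Cover $[e^{-n},e^n]$ by a geometric grid with ratio $1+e^{-4n}$. Let $[\cdot]$ denote truncation to $[-\sqrt n,\sqrt n]$. For $g\in\mathcal G$ and grid points $b_0,\sigma_0$, define

$$g_0(X,F,x_{\rm new})=\big[g(X,\ b_0F\iota+\sigma_0G,\ x_{\rm new})/b_0\big].$$

For $n\ge Cm$, Theorem 1 applies with $s_1=(1+\delta)n$. Let $w$ be the weight rule it assigns to $g_0$.

Let $b_0,\sigma_0$ be the grid points nearest to the true $b,\sigma$, and let $\|M-I\|\le e^{-L}$. Data with loadings $MA$ are also data with loadings $A$ and latent variables $M'f$. Compare the laws of

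$$(FM,\ b_0F\iota+\sigma_0G,\ M'f_{\rm new})\qquad\text{and}\qquad(F,\ bF\iota+\sigma G,\ f_{\rm new}).$$

Their Kullback–Leibler divergence is at most $Cne^{-8n}(m+b^2/\sigma^2)$. As $b/\sigma\le e^{2n}$, their total variation distance is at most $Cne^{-2n}$.

The squared difference between two truncated quantities is at most $4n$. Truncating the target, and replacing $\iota'M'f_{\rm new}$ by $\iota'f_{\rm new}$, each have mean squared effect at most $Ce^{-n/2}$. The same is true of replacing $b/b_0$ by one. This bounds the error of $g_0$ at $MA$, and Theorem 1 gives

$$\mathcal L_s(w,MA)\le r_0:=C\{\mathcal R(g;A,\beta,\sigma,I)/b^2+e^{-n/2}\} \tag{11}$$

for all $M\in I+e^{-L}\mathbb B$.

**Step 2: from weights to probes.** Let $t_0^2=s/(1-\delta)$ and $\tau=\sqrt\delta\,t_0$. For each $w$ above and each $r\in\{1,2^{-1},\dots,2^{-n}\}$, define a test as follows. Split $Y$ by (5), evaluate $w$ at $Y_1/\sqrt s$, and put $\lambda=8\sqrt r$. Let $T(Y)$ be the conditional probability that

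$$|w|\le\lambda\qquad\text{and}\qquad|Y_2w/\tau-\iota|\le\lambda(1+\sqrt m/\tau). \tag{12}$$

Suppose that $Y$ has mean $t_0A_1$ and $\mathcal L_s(w,A_1)\le r$. Then $\mathbb E|w|^2\le r$ and $\mathbb E|Y_2w/\tau-\iota|^2\le(1+m/\tau^2)r$. Markov's inequality gives $\alpha(t_0A_1)\ge31/32$.

Suppose instead that $Y$ has mean $B$, with $c'B=0$ for a unit vector $c$. Given $Y_1$, the variable $c'Y_2w$ is $N(0,|w|^2)$. By (12),

$$\alpha(B)\le e^{-u^2/2},\qquad u=(\tau|c'\iota|/\lambda-\tau-\sqrt m)_+ .$$

Discard the tests whose power never reaches $31/32$, and apply Lemma 2 to the others. Since $\tau\le\sqrt N$, each resulting probe has strength

$$\Delta=\frac{\delta t_0}{16\sqrt r}$$

in direction $\iota$, for every $\Psi\preceq I$. With $t=t_0/\kappa$, it recognizes $tA_1$ whenever $\mathcal L_s(w,A_1)\le r$.

There are at most $Cn^3e^{9n}\le e^L$ probes, and all strengths are at most $e^L$. None depends on the true parameters. Let $\hat V$ be the estimator of Section 6 for these probes, and let $\hat g$ be its unsupervised rule.

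**Step 3: the risk.** Except with probability $Ce^{-n/C}$, we have $\sigma_{\min}(\mathbf F)^2\ge(1-\delta)N$ and $\|\mathbf F\|\le2\sqrt N$. Also

$$\frac{t^2}{(1-4\delta)^2}=\frac{2(1+2\delta)n}{(1-\delta)^2(1-4\delta)^2}\le(1-\delta)N,$$

so Theorem 3 applies conditionally on $\mathbf F$.

If $r_0\le1$, choose a grid value $r\in[r_0,2r_0]$. By (11), the corresponding probe recognizes $tMA$ for all $M\in I+e^{-L}\mathbb B$. Since $\Lambda^2\le Cm^2n$ and $\Delta^2\ge n/(Cr_0)$, Theorem 3 gives

$$\operatorname{dist}(\mathbf F\iota,\hat V)^2\le CNm^2r_0 .$$

On the exceptional events, and when $r_0>1$, bound the distance by $|\mathbf F\iota|$. With Cauchy–Schwarz this gives, in all cases,

$$\mathbb E\operatorname{dist}(\mathbf F\beta,\hat V)^2\le CNb^2(m^2r_0+e^{-n/C}).$$

This holds for each $g\in\mathcal G$, so Lemma 3 proves (4).

For $\Psi=I$, the last part of Lemma 2 halves $t^2$. The same argument then works with $\tilde n=\lceil(1+\eta)n\rceil$. □

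### Theorem 5

Clearly (c) implies (a). Put $N=n+1$.

**(a) implies (b).** Given $Y=B+G$, draw a uniform $N\times m$ frame $Q$ and an independent standard normal outcome vector $y$. Put

$$\mathbf X=QY+(I-QQ')\tilde G .$$

This is $QB$ plus standard normal noise independent of $Q$. Compute $g_p$ from $(\mathbf X,y)$, and compute the least squares prediction $\tilde y$ with design $Q$. Let $T_p(Y)$ be the conditional probability that $|g_p-\tilde y|\le\eta_p$, where $\eta_p\to0$.

If $B=MA$, the latent matrix is $\mathbf F=QM$, which has the same column space as $Q$. The law of $(QM,y)$ is absolutely continuous. The model law of $(\mathbf F,y)$ has a positive density because $\sigma>0$. Neither law depends on $p$ or $A$, and the conditional law of $\mathbf X$ is the same under both. Thus $g_p-\tilde y\to0$ in probability, uniformly in $A$, in the simulation as well. The power tends to one if $\eta_p$ decreases slowly enough.

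If $c'B=0$ for a unit vector $c$, the invariance of $Q$ lets us take $c$ to be the last basis vector. Given $y$ and the first $m-1$ columns of $Q$, the value $g_p$ is then independent of $\tilde y$.

The conditional law of $\tilde y$ has no atoms. Indeed, replacing the last column of $Q$ by an independent standard normal vector does not change the law of the column space. The prediction is affine in the last entry of that vector, with a slope that is almost surely nonzero.

So $\mathbb ET_p(B+G)$ is at most the expected largest conditional mass of $\tilde y$ in an interval of length $2\eta_p$. This bound does not depend on $B$, and it tends to zero by dominated convergence.

**(b) implies (c).** Apply Lemma 2 to $T_p$ with $\delta=1/8$. Use $m$ copies of the probe, with the standard basis vectors as directions. Take $t=e^{-L/2}$ and $\Delta=e^L$, where $L=L_p\to\infty$.

If $L$ grows slowly enough, the first limit in (b) gives strength $\Delta$ in every direction, for all $\Psi\preceq I$.

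For $M$ uniform on $I+e^{-L}\mathbb B$, the density of $\kappa tM$ with respect to the standard normal law is bounded in terms of $L$ and $m$ alone. For slowly growing $L$, the second limit in (b) and Markov's inequality therefore give the recognition hypothesis of Theorem 3, uniformly over $\mathcal A_p$.

The conditions on $\mathbf F$ hold with probability tending to one. By Theorem 3, every column of $\mathbf F$ is then within $Ce^{-L/2}\Lambda\to0$ of $\hat V$, with probability tending to one uniformly in $A$ and $\Psi$. So $\hat V$ converges in probability to the column space of $\mathbf F$.

The least squares prediction is almost surely continuous at that subspace, and the law of $(\mathbf F,y)$ is fixed. This proves (c). □

### Theorem 6

**(a)** Set aside $n_2=\lceil\sqrt n\rceil$ observations. On the others, select predictor $i$ if its column $x_i$ satisfies

$$y'x_i/|y|>2\sqrt{(\log p)/5}.$$

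Let $S$ be the sum of the selected predictors. Regress the outcome on $S$ in the $n_2$ remaining observations, and predict zero if nothing is selected.

Given $F$ and $y$, the screening statistics are independent normal with variance one. The informative ones have mean $\rho\sqrt{(\log p)/5}$, where

$$\rho=\sqrt{1+\eta/4}\ \frac{y'F}{\sqrt n\,|y|}.$$

As $n\to\infty$, the probability that $1<\rho<2$ tends to one. On this event, as $p\to\infty$, the numbers of selected informative and uninformative predictors are

$$q_1=p^{2/5-(2-\rho)^2/10+o_P(1)},\qquad q_0=O_P(p^{3/5}).$$

The exponent of $q_1$ exceeds $3/10$. For a fresh observation it follows that

$$\operatorname{Var}(f\mid S)=\frac{q_0+q_1}{q_0+q_1+\mu^2q_1^2}\to0$$

in probability. Given the selection, normal regression theory bounds the risk by $\operatorname{Var}(f\mid S)+2/(n_2-2)$. Bounded convergence proves (a).

**(b)** Choose the support $\mathcal S$ of $A$ uniformly at random. Put $\Psi_{ii}=k$ on $\mathcal S$ and $\Psi_{ii}=1$ elsewhere.

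Given $\mathbf F$, an informative column of $\mathbf X$ is $N(\mu\mathbf F,kI_N)$. Its likelihood ratio with respect to $N(0,I_N)$ has second moment

$$K=\{k(2-k)\}^{-N/2}\exp\{\mu^2|\mathbf F|^2/(2-k)\}.$$

Let $\tilde{\mathcal S}$ be an independent copy of $\mathcal S$. The likelihood ratio of the mixture over supports has second moment

$$\mathbb EK^{|\mathcal S\cap\tilde{\mathcal S}|}\le(1+qK/p)^q\le\exp(p^{-1/5}K).$$

The first inequality is the convex comparison of sampling without and with replacement (Hoeffding, 1963).

As $p\to\infty$, this bound tends to one whenever $(1+\eta/4)|\mathbf F|^2<(2-k)n$. The probability of that event tends to one as $n\to\infty$, because $(1+\eta/4)(2-k-\eta)<2-k$.

The law of $(\mathbf X,\mathbf F,y)$ is therefore within total variation distance $o(1)$ of a law under which $\mathbf X$ is independent of $(\mathbf F,y)$. Under that law, $f_{\rm new}$ is independent of everything observed. For every fixed $a>0$, the average risk of any rule $g$ is thus at least

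$$\mathbb E\min\{(g-f_{\rm new})^2,a\}\ge\mathbb E\min(f_{\rm new}^2,a)-o(1),$$

uniformly in $g$. Letting $a\to\infty$ completes the proof. □
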